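# Volume Certificates: Efficient Long-Horizon Planning for Conservative Systems with Tight Input Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a planner with $n$ states has a small input budget $\varepsilon$, a uniformly sampled graph of local reachable sets needs on the order of $\varepsilon^{-n}$ vertices. We show that for a large class of conservative dynamics the dimension can be removed from this exponent. We consider smooth, possibly underactuated models that preserve volume and satisfy the Lie rank condition. They evolve on a closed manifold, or in a compact energy region where the inputs can do work along every free motion on the boundary. We prove that every such model has a *volume certificate*, which solves a linear program that does not involve $\varepsilon$. With it, a randomized planner reaches a fixed open goal using $O(\varepsilon^{-1}\log(1/\varepsilon))$ short-horizon queries. If the energy also has a nondegenerate minimum with controllable linearization, the planner joins two given interior states exactly at the same cost. For fully actuated models it outputs Bézier curves in $O(\varepsilon^{-1-\delta})$ exact operations, for any $\delta>0$. The constants depend on the model, but the exponents do not. Finally, for first-order models on a torus with a ball as goal, we determine how much volume contraction a planner can tolerate before the dimension enters the exponent. The threshold is $\varepsilon$ times a Cheeger constant.

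## I. Introduction

In a layered controller, the planner may use only the actuation that the tracker leaves over. Csomay-Shanklin and Ames [1] describe what such a planner can do over a short horizon by a polytope of Bézier curves. They solve long-horizon tasks by sampling states and joining those whose forward and backward polytopes meet. On the pendulum, they observe that the decision layer has to work harder as the torque limit shrinks. The companion paper [2] leaves the size of the graph as an open design question. We ask how much of this work is forced by the input bound, and how much is due to the use of a graph.

With input budget $\varepsilon$, a fixed-horizon reachable set has volume $O(\varepsilon^n)$, so the graph of [1] needs $\Omega(\varepsilon^{-n})$ samples (Proposition 1). The standard guarantees for kinodynamic planning likewise rest on covering the state space at a fine resolution [3], [4], [5].

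For conservative drift, it is classical that plans exist for every $\varepsilon>0$ under a rank condition [6], [7]; see also [8]. For first-order flows, travel times have been bounded through the isoperimetric growth of the reachable set [9], [10], [11]. Following that set, however, means solving a Hamilton–Jacobi equation in $n$ variables. Explicit weak controls are known for integrable systems such as the pendulum [12], linear oscillators [13] and Kepler orbits [14]. Energy damping [15] applies more widely, but it does not choose the potential well in which it ends, and it stalls on motions along which the inputs do no work. We know of no previous planner for general conservative dynamics whose exponent in $1/\varepsilon$ is independent of the dimension.

This paper constructs one. The idea is to find a weak feedback that expands volume everywhere outside the goal. In a bounded region, the set of states that have not yet reached the goal must then shrink exponentially, however complicated the drift is. Our results are as follows.

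- Under volume preservation, a rank condition and a condition on the boundary of the energy region (Assumptions 1–3), one such feedback serves all small $\varepsilon$ after scaling. It can be found by linear programming (Theorem 1 and Corollary 1).
- Under the same assumptions, $O(\varepsilon^{-1}\log(1/\varepsilon))$ local queries suffice to reach a fixed open goal. With a controllable energy minimum (Assumption 4), they suffice to join two states exactly (Theorem 2). States of different energy require $\Omega(\varepsilon^{-1})$ pieces of bounded duration, so only the logarithm can be wasteful.
- For the fully actuated models of [1], the same planner can be run directly on Bézier curves (Theorem 3).
- These results allow friction up to a small multiple of $\varepsilon$. For first-order models on a torus, we find the exact rate of volume contraction beyond which the query exponent of every planner grows with the dimension (Theorem 4).

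Our certificate is a weak-input form of Rantzer's density functions [16]. The convexity of density-based synthesis is due to [17], and converse theorems by convex separation appear in [18]. The new points are uniformity in $\varepsilon$, existence under the rank condition, and the resulting bounds for worst-case endpoints. Theorem 4 uses continuous max-flow min-cut duality [19] and the hidden-perturbation method for lower bounds, as in [20]. A comparison between divergence and an isoperimetric constant was used in [9] as a sufficient condition for front propagation.

## II. Background

Let $\mathcal X$ be an $n$-dimensional Riemannian manifold with a smooth positive volume $\mu$. We consider the planning model

$$\dot x=f(x)+\nu\, d(x)+g(x)u,\qquad \|u\|_\infty\le\varepsilon. \tag{1}$$

The vector fields $f$, $d$ and the columns $g_1,\dots,g_m$ of $g$ are $C^\infty$. The term $\nu d$, with $\nu\in\mathbb R$, represents friction. Divergences are taken with respect to $\mu$, $L_X$ is the derivative along $X$, and $L_gH=(L_{g_1}H,\dots,L_{g_m}H)$.

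**Assumption 1 (Conservative drift).** We have $\operatorname{div}f=0$ and $L_fH=0$ for a smooth function $H$. The planning region $\Omega$ is a compact connected component of $\{H\le E\}$, and $dH\ne0$ on $\partial\Omega=\Omega\cap\{H=E\}$.

The interior $\Omega^\circ$ is then connected, and the flow of $f$ preserves $\Omega$ and $\partial\Omega$. Taking $H\equiv0$ and $E=1$ covers every volume-preserving drift on a closed connected manifold.

**Definition 1.** A solution of (1) with piecewise continuous input is *admissible* if it respects the input bound and stays in $\Omega$.

In [1], the tracker holds the full-order state in a tube $\Psi(x)\oplus\mathcal E(u)$ around the plan. Suppose that the full-order state and input constraints hold throughout this tube whenever $x\in\Omega$ and $\|u\|_\infty\le\varepsilon$. Then every admissible trajectory solves [1, Problem 1], so we can work entirely with (1).

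**Assumption 2 (Rank condition).** The fields $f,g_1,\dots,g_m$ and their iterated Lie brackets span the tangent space at every point of $\Omega^\circ$.

**Assumption 3 (Work on the boundary).** There is no complete trajectory of $f$ in $\partial\Omega$ along which $L_gH$ vanishes identically.

The last assumption is needed only to hit a terminal state exactly.

**Assumption 4 (Rest set).** There is a compact connected submanifold $\mathcal N\subset\Omega^\circ$ without boundary, possibly a point, on which $f$, $d$ and $dH$ vanish. The Hessian of $H$ is positive definite transversally to $\mathcal N$, and the pair $(Df(z),g(z))$ is controllable for each $z\in\mathcal N$.

**Example 1.** Consider a fully actuated arm with revolute joints, mechanical energy $H$, Liouville volume $\mu$ and viscous friction $d$. Here $L_gH=\dot q$, which vanishes along a free motion only at an equilibrium. Assumptions 1–3 therefore hold at every regular value $E$. Assumption 4 holds if $\Omega^\circ$ contains a nondegenerate local minimum of the potential, or a nondegenerate manifold of minima. Any number of other wells is allowed.

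**Example 2.** Consider the underactuated cart-pole with periodic cart position. Here $L_gH$ is the cart velocity. If it vanishes along a free motion, conservation of momentum makes $\frac{d}{dt}\sin\theta$ constant, hence zero, so the motion is an equilibrium. All equilibria have controllable linearizations. This gives Assumptions 1, 3 and 4 at regular energies above the minimum.

By analyticity, the set where Assumption 2 fails is closed and invariant under all inputs [21, Ch. 5]. If it were nonempty, damping and LaSalle's principle would produce an equilibrium in it, contradicting linear controllability.

**Example 3.** A balloon with vertical control $g=\partial_3$ drifts on the 3-torus in the incompressible wind

$$f=(\sin x_3+\cos x_2,\ \sin x_1+\cos x_3,\ \sin x_2+\cos x_1).$$

The fields $g$, $[g,f]$ and $[g,[g,f]]$ are independent everywhere, so Assumptions 1–3 hold with $H\equiv0$.

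**Problem 1.** Fix a compact set $K\subset\Omega^\circ$ and a nonempty open goal $\mathcal G\subset\Omega^\circ$. Given $\varepsilon$, $\nu$ and $x,y\in K$, produce an admissible trajectory from $x$ to $\mathcal G$, or from $x$ to $y$.

We measure cost in two ways.

- An *operation* is an exact arithmetic step, a uniform random draw, or an evaluation of data fixed independently of $\varepsilon$. These data are the model, the certificate, their derivatives, membership in fixed sets, charts of $\mathcal N$ and the projection onto $\mathcal N$.
- A *local query* simulates (1) for at most one time unit, forward or backward, under a constant input or a smooth feedback. It may instead solve the unit-time boundary value problem near an equilibrium in Lemma 3(i). Each query comes with $O(1)$ operations.

The letters $c,C$ denote positive constants that may change between lines. They depend on the model, $K$ and $\mathcal G$, but not on $\varepsilon$, $\nu$, $x$ or $y$.

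## III. Volume Certificates

**Definition 2.** A *volume certificate* for an open set $\mathcal G\subset\Omega^\circ$ consists of smooth functions $\kappa:\mathcal X\to\mathbb R^m$ and $w,b:\mathcal X\to\mathbb R$ such that $\|\kappa\|_\infty<1$ on $\Omega$ and, for some $\alpha>0$,

$$\operatorname{div}(g\kappa)+L_fw\ \ge\ \alpha\qquad\text{on }\Omega\setminus\mathcal G, \tag{2}$$

$$L_{g\kappa}H+L_fb\ \le\ -\alpha\qquad\text{on }\partial\Omega. \tag{3}$$

The terms $L_fw$ and $L_fb$ average to zero along free motions. So the feedback $u=\varepsilon\kappa(x)$ expands volume on average outside the goal, and removes energy on average at the boundary. Both inequalities are linear in $(\kappa,w,b)$, and neither contains $\varepsilon$.

**Theorem 1.** *Under Assumptions 1–3, every nonempty open set $\mathcal G\subset\Omega^\circ$ has a volume certificate.*

*Proof.* The pairs

$$\big(\operatorname{div}(g\kappa)+L_fw,\ -L_{g\kappa}H-L_fb\big)$$

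form a linear space of continuous functions on the disjoint union of the compact sets $\Omega\setminus\mathcal G$ and $\partial\Omega$. If this space contains a strictly positive function, scaling gives a certificate.

Suppose that it does not. By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $\sigma$ on $\Omega\setminus\mathcal G$ and $\tau$ on $\partial\Omega$, not both zero, such that for all smooth $\kappa,w,b$,

$$\int L_fw\,d\sigma=0,\qquad \int L_fb\,d\tau=0,\qquad \int\operatorname{div}(g\kappa)\,d\sigma=\int L_{g\kappa}H\,d\tau. \tag{4}$$

The first two identities say that $\sigma$ and $\tau$ are invariant under the flow of $f$. So are their supports.

We first show that $\sigma$ vanishes on $\Omega^\circ$. For $\varphi$ compactly supported in $\Omega^\circ$, the third identity gives $\int\operatorname{div}(\varphi g_j)\,d\sigma=0$. Let $\psi_t$ be the flow of $g_j$ and $J_t$ its Jacobian with respect to $\mu$. The functions $\varphi_t=(\varphi\circ\psi_t)J_t$ satisfy $\partial_t\varphi_t=\operatorname{div}(\varphi_tg_j)$. Hence $\int\varphi_t\,d\sigma$ is constant as long as $\varphi_t$ is supported in $\Omega^\circ$.

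Taking $\varphi$ to be a small nonnegative bump, we see that an arc of $\pm g_j$ in $\Omega^\circ$ cannot pass from outside $\operatorname{supp}\sigma$ to inside it. The same is true for arcs of $\pm f$. By Assumption 2 and the Chow–Rashevskii theorem [21, Ch. 5], any two points of $\Omega^\circ$ are joined by finitely many such arcs. Since $\mathcal G$ misses $\operatorname{supp}\sigma$, so does all of $\Omega^\circ$.

Next, take $\kappa=(H-E)L_gH$. On $\partial\Omega$ we have $\kappa=0$ and $\operatorname{div}(g\kappa)=\|L_gH\|_2^2$. By (4), $L_gH$ vanishes on $\operatorname{supp}\sigma$, which is an invariant subset of $\partial\Omega$. Assumption 3 forces $\sigma=0$.

Finally, taking $\kappa=L_gH$ in (4) gives $\int\|L_gH\|_2^2\,d\tau=0$. Thus $\tau=0$ for the same reason, a contradiction. ∎

Like the local certificates of [1], these global ones can be described by a polytope of Bézier control points. Embed $\mathcal X$ in Euclidean space and fix a box containing $\Omega$.

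**Corollary 1.** *Under Assumptions 1–3, each nonempty open $\mathcal G\subset\Omega^\circ$ has a nonempty polytope of control points, each of which defines tensor-product Bézier polynomials $(\kappa,w,b)$ on the box that form a volume certificate. One of them can be found by solving finitely many linear programs.*

*Proof.* Polynomials are dense in $C^1$. So for some degree $P$ and some $\alpha>0$, there is a polynomial solution of (2) and (3) with $\|\kappa\|_\infty\le1-\alpha$. Let $R$ bound its control points.

For all control points bounded by $R$, the constrained expressions have a common Lipschitz constant in $x$. Imposing the constraints on sufficiently fine finite nets therefore implies them everywhere, with $\alpha/2$ in place of $\alpha$. This is a feasible finite system of linear inequalities. Enumerating positive integers $P$, $R$ and $1/\alpha$ eventually finds such a system. ∎

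This computation is done once, before $\varepsilon$ and the endpoints are known.

## IV. Planning with a Certificate

Our main result is the following.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $K$ and $\mathcal G$ as in Problem 1. There are constants $c,C,\varepsilon_0>0$ and a randomized planner with the following properties, for all $\varepsilon\le\varepsilon_0$, $|\nu|\le c\varepsilon$ and $x,y\in K$.*

*(a) It returns an admissible trajectory from $x$ to $\mathcal G$.*

*(b) If Assumption 4 also holds, it returns an admissible trajectory from $x$ to $y$.*

*In both cases, the duration of the trajectory and the expected number of local queries are at most $C\varepsilon^{-1}\log(1/\varepsilon)$.*

The proof uses three lemmas. In each, $\varepsilon$ is sufficiently small and $|\nu|\le c\varepsilon$ with $c$ sufficiently small.

Choose a nonempty open set $\mathcal G_0$ with closure in $\mathcal G$, and a certificate $(\kappa,w,b)$ for $\mathcal G_0$. After adding a constant, we may assume that $b\ge1$ near $\Omega$. Define

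$$Z=f+\nu d+\varepsilon g\kappa,\qquad H_\varepsilon=H+\varepsilon b,\qquad \Omega_\varepsilon=\{x\in\Omega:H_\varepsilon(x)\le E\},$$

and let $\phi_t$ be the flow of $Z$. For small $\varepsilon$, the set $\Omega_\varepsilon$ contains a fixed neighborhood of $K$.

The first lemma says that few states avoid the goal for long. It allows an approximate flow, which we need in Section V.

**Lemma 1.** *There are $h_0\in(0,1]$ and $c_1>0$ with the following property. Let $0<h\le h_0$, and let $\Gamma$ be a $C^1$ map defined near $\Omega$, injective on $\Omega$, and within $c_1\varepsilon h$ of $\phi_h$ in $C^1$. Then $\Gamma(\Omega_\varepsilon)\subset\Omega_\varepsilon$, and the sets*

$$\mathcal S_j=\{z\in\Omega_\varepsilon:\ \Gamma^i(z)\notin\mathcal G\text{ for }0\le i<j\}$$

*satisfy $\mu(\mathcal S_j)\le Ce^{-c\varepsilon hj}$.*

*Proof.* By (3) and continuity, there is a fixed $\delta>0$ such that on the collar $\{x\in\Omega:H\ge E-\delta\}$,

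$$L_ZH_\varepsilon=\varepsilon(L_{g\kappa}H+L_fb)+O(|\nu|+\varepsilon^2)\le-\alpha\varepsilon/2.$$

Throughout $\Omega$, both $H$ and $H_\varepsilon$ change at rate $O(\varepsilon)$. Let $z\in\Omega_\varepsilon$. If $H(z)\ge E-\delta/2$, its trajectory cannot fall below the collar within unit time. Otherwise $H_\varepsilon\le E-\delta/2+O(\varepsilon)$ during that time. In both cases,

$$H_\varepsilon(\phi_t(z))\le E-\alpha\varepsilon t/2,\qquad 0\le t\le1. \tag{5}$$

In particular $H\le E-\varepsilon$, so the trajectory stays in $\Omega$. For small $c_1$, the margin in (5) absorbs the difference between $\Gamma$ and $\phi_h$. This proves $\Gamma(\Omega_\varepsilon)\subset\Omega_\varepsilon$.

Now use the volume $\mu_\varepsilon=e^{\varepsilon w}\mu$. By (2), the divergence of $Z$ with respect to it satisfies

$$\operatorname{div}Z+\varepsilon L_Zw=\varepsilon\big(\operatorname{div}(g\kappa)+L_fw\big)+O(|\nu|+\varepsilon^2)\ge\alpha\varepsilon/2\quad\text{on }\Omega\setminus\mathcal G_0. \tag{6}$$

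Choose $h_0$ so that a trajectory starting outside $\mathcal G$ cannot enter $\mathcal G_0$ within time $h_0$. On $\Omega_\varepsilon\setminus\mathcal G$, the $\mu_\varepsilon$-Jacobian of $\phi_h$ is then at least $e^{\alpha\varepsilon h/2}$. For small $c_1$, that of $\Gamma$ is at least $e^{\alpha\varepsilon h/4}$. Since $\Gamma$ maps $\mathcal S_{j+1}$ injectively into $\mathcal S_j$,

$$\mu_\varepsilon(\mathcal S_{j+1})\le e^{-\alpha\varepsilon h/4}\mu_\varepsilon(\mathcal S_j).$$

The volumes $\mu$ and $\mu_\varepsilon$ are comparable on $\Omega$, so the result follows. ∎

*Remark 1.* When $\partial\Omega$ is empty, the feedback tolerates model errors far larger than the input. Adding a divergence-free field $f'$ to the drift changes (6) only by $\varepsilon L_{f'}w$. Exponential escape therefore persists for every smooth $f'$ of this kind whose supremum norm is below a constant independent of $\varepsilon$.

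The given initial state might be one of the exceptional states in Lemma 1. We avoid these by a short random maneuver. An underactuated system may move in some directions only by a high power of $\varepsilon$, but this power will end up inside a logarithm.

**Lemma 2.** *There is a constant $D$ with the following property. From each $x\in K$, one can generate a random admissible trajectory of duration $O(\varepsilon)$, made of $O(1)$ pieces with constant input, whose endpoint $\xi$ satisfies*

$$\Pr(\xi\in\mathcal A)\le\tfrac14+C\varepsilon^{-D}\mu(\mathcal A)$$

*for every Borel set $\mathcal A$.*

*Proof.* By compactness, it suffices to treat $x$ in a small chart around a point $x_0\in K$. We first find a sequence of inputs whose endpoint map degenerates only to finite order.

Put $X_0^a=f$ and $X_j^a=f+ag_j$ for $1\le j\le m$. For $a=1$, these fields generate the Lie algebra of Assumption 2. Hence there are iterated brackets $Y_1^a,\dots,Y_n^a$ of them, with lengths $\ell_1,\dots,\ell_n$, such that

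$$P(a)=\det\big(Y_1^a(x_0),\dots,Y_n^a(x_0)\big)$$

is a nonzero polynomial.

By the commutator formula for flows [22], for each $i$ some composition of flows of the $X_j^a$, each for time $\pm s_i$, has the form

$$z\mapsto z+s_i^{\ell_i}Y_i^a(z)+s_i^{\ell_i+1}R_i(s_i,a,z)$$

with $R_i$ smooth. Apply these $n$ maps in succession to $x_0$. The Jacobian determinant of the endpoint with respect to $s=(s_1,\dots,s_n)$ is

$$\Big(\prod_i\ell_is_i^{\ell_i-1}\Big)\widetilde P(a,s),$$

where $\widetilde P$ is smooth and $\widetilde P(a,0)=P(a)$. Its Taylor series at $(a,s)=0$ is therefore nonzero.

Now give each of the $N$ flows in this composition its own time $t_i$, replace $f$ by $f+\nu d$, and start from $x$. Call the endpoint $\Phi(\theta;x,\nu)$, where $\theta=(a,t_1,\dots,t_N)$. The previous endpoint map is $\Phi(\cdot\,;x_0,0)$ composed with a linear map. By the Cauchy–Binet formula, some $n\times n$ minor $J$ of $D_\theta\Phi(\cdot\,;x_0,0)$ has a nonzero Taylor coefficient at $\theta=0$, say of order $k$. This coefficient stays bounded away from zero for $(x,\nu)$ near $(x_0,0)$.

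Draw $\theta$ uniformly from $[0,\varepsilon]^{N+1}$ and set $\xi=\Phi(\theta;x,\nu)$. All times are nonnegative and the inputs are at most $\varepsilon$, so the trajectory is admissible. For $\vartheta$ in the unit cube,

$$J(\varepsilon\vartheta)=\pi(\vartheta)+O(\varepsilon^{k+1}),$$

where $\pi$ is a polynomial of degree at most $k$ with a coefficient of modulus at least $c\varepsilon^k$.

Every polynomial of degree at most $k$ whose largest coefficient has modulus one exceeds a fixed constant, in modulus, on three quarters of the cube. Otherwise, a limit of such polynomials would vanish on a set of positive measure. Therefore $|J|\ge c\varepsilon^k$ on a set $\Theta$ of probability at least $3/4$.

Fix the coordinates of $\theta$ that do not occur in the minor. As a function of the other $n$ coordinates, $\Phi$ is bounded in $C^2$, and its least singular value on $\Theta$ is at least $c\varepsilon^k$. It is thus injective on a ball of radius $c\varepsilon^k$ about each point of $\Theta$.

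Divide $[0,\varepsilon]^n$ into $O(\varepsilon^{-nk})$ cubes of diameter below this radius. By change of variables, the part of $\Theta$ in any one cube that maps into $\mathcal A$ has measure at most $C\varepsilon^{-k}\mu(\mathcal A)$. Summing over the cubes and dividing by $\varepsilon^n$ gives the claim with $D=n+(n+1)k$. ∎

To join two states exactly, a forward and a backward trajectory must meet. The rest set is a place where this can be arranged. The second part of the next lemma is a quantitative form of Jurdjevic–Quinn damping [15].

**Lemma 3.** *Under Assumptions 1 and 4, there are $c>0$ and an open neighborhood $\mathcal U\subset\Omega^\circ$ of $\mathcal N$ with the following properties.*

*(i) Any two states within $c\varepsilon$ of a common point of $\mathcal N$ are joined by an admissible trajectory of duration one.*

*(ii) Suppose that a trajectory starts in $\mathcal U$ and has input $u=-\varepsilon L_gH(x)+e$, where $\|e\|_\infty\le c\varepsilon\operatorname{dist}(x,\mathcal N)$. Then it is admissible, and $\operatorname{dist}(x(t),\mathcal N)\le Ce^{-c\varepsilon t}$.*

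*Proof.* Use normal coordinates centered at $z\in\mathcal N$. Write $A=Df(z)$, $B=g(z)$ and $Q=D^2H(z)$. All estimates are uniform in $z$ by compactness.

For (i), apply $u(t)=B^\top e^{A^\top(1-t)}\lambda$ with $\lambda\in\mathbb R^n$. The point $z$ is an equilibrium for every $\nu$. At this equilibrium and $\nu=0$, the derivative of the endpoint in $\lambda$ is the controllability Gramian, which is invertible. By the inverse function theorem, two states within a small distance $\rho$ of $z$ are joined by an input of size $O(\rho)$, along a trajectory within $O(\rho)$ of $z$. Take $\rho=c\varepsilon$.

For (ii), let $V=H-H|_{\mathcal N}$. In a tubular neighborhood of $\mathcal N$, this function is comparable to $\operatorname{dist}(\cdot,\mathcal N)^2$. Let $\mathcal U$ be a small open sublevel set of $V$ in that neighborhood. Since $d$ and $dH$ vanish on $\mathcal N$,

$$\dot V\le-\varepsilon\|L_gH\|_2^2+Cc\,\varepsilon V. \tag{7}$$

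Let $z$ be the point of $\mathcal N$ nearest to $x(0)$, at distance $\rho$. On $[0,1]$, Gronwall's inequality gives $x(t)=e^{At}x(0)+O(\rho^2+\varepsilon\rho)$. The identity $L_fH=0$ implies $A^\top Q+QA=0$, so

$$L_gH(x(t))=B^\top e^{-A^\top t}Qx(0)+O(\rho^2+\varepsilon\rho).$$

The vector $x(0)$ is orthogonal to $T_z\mathcal N=\ker Q$. By controllability, the leading term has $L^2[0,1]$ norm at least a constant times $\rho$. For small $\mathcal U$ and $\varepsilon$, it follows that

$$\int_0^1\|L_gH(x(t))\|_2^2\,dt\ge c_2V(x(0)),$$

with $c_2>0$ independent of $c\le1$.

Choosing $c$ small in (7) gives $V(x(1))\le(1-c_2\varepsilon/2)V(x(0))$. Also, $V\le CV(x(0))$ on the whole interval. Iteration proves the decay. If $\mathcal U$ is small, the trajectory stays in $\Omega^\circ$ and satisfies $\|L_gH\|_\infty\le1/2$, so it is admissible. ∎

*Proof of Theorem 2.* For (a), one trial has two steps.

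1. Move from $x$ to the random state $\xi\in\Omega_\varepsilon$ of Lemma 2.
2. Apply $u=\varepsilon\kappa$ in steps of length $h_0$. Stop on reaching $\mathcal G$, or give up after $j=\lceil C'\varepsilon^{-1}\log(1/\varepsilon)\rceil$ steps.

The trajectory is admissible by (5). By Lemma 1 with $\Gamma=\phi_{h_0}$ and Lemma 2, the trial fails with probability at most

$$\tfrac14+C\varepsilon^{-D}e^{-c\varepsilon h_0j}\le\tfrac12$$

when $C'$ is large. Repeat independent trials until one succeeds, and return that one. The expected number of trials is at most two.

For (b), apply (a) with the goal $\mathcal U$ of Lemma 3. Damping then brings the state within $c\varepsilon$ of $\mathcal N$ in time $O(\varepsilon^{-1}\log(1/\varepsilon))$. One local connection takes it to a point $z_1\in\mathcal N$.

The model with $(f,d,g)$ replaced by $(-f,-d,g)$ satisfies the same assumptions and has the certificate $(\kappa,-w,-b)$. Run the same procedure for it from $y$, ending at $z_2\in\mathcal N$. Reversing time and the sign of the input gives an admissible trajectory of (1) from $z_2$ to $y$.

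Finally, a fixed finite atlas of $\mathcal N$ provides a path of bounded length from $z_1$ to $z_2$. Cut it into $O(1/\varepsilon)$ pieces of length at most $c\varepsilon$, and join consecutive endpoints by Lemma 3(i). Concatenating the three parts completes the plan. ∎

## V. Bézier Plans

We now remove the local queries for the planning models of [1]. Let $q$ take values in a product of $m$ lines and circles, put $x=(q,\dot q,\dots,q^{(\gamma-1)})$, and suppose that (1) has the form

$$q^{(\gamma)}=\bar f(x)+\nu\bar d(x)+\bar g(x)u \tag{8}$$

with $\bar g(x)$ invertible. Assumption 2 and the controllability part of Assumption 4 then hold automatically. As in [1], every polynomial $q(\cdot)$ is an exact solution of (8), with input

$$u=\bar g(x)^{-1}\big(q^{(\gamma)}-\bar f(x)-\nu\bar d(x)\big). \tag{9}$$

**Theorem 3.** *Consider a model of the form (8) and fix $p\ge2\gamma-1$. Parts (a) and (b) of Theorem 2 hold, under their respective assumptions and with the same bound on duration, for a planner that outputs a chain of Bézier curves of degree $p$. It makes no local queries, and its expected number of operations is*

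$$O\!\left(\varepsilon^{-1-\frac1{p+1-\gamma}}\log(1/\varepsilon)\right).$$

*Proof.* Choose $h$ with $h^{p+1-\gamma}=\eta\varepsilon$, where $\eta$ is a small constant. We replace each part of the plan by polynomial pieces.

*Certificate feedback.* Let $\hat q(t;z)$ be the degree-$p$ Taylor polynomial of the $q$-component of $\phi_t(z)$, and let $\hat x(t;z)$ be the corresponding state curve. Its Bézier control points on $[0,h]$ are computed in $O(1)$ operations. Taylor's theorem gives, in $C^1$ with respect to $z$ and uniformly near $\Omega$,

$$\hat x(t;z)-\phi_t(z)=O(\eta\varepsilon h),\qquad \hat q^{(\gamma)}(t;z)-q^{(\gamma)}(t;z)=O(\eta\varepsilon). \tag{10}$$

By (9), the input of this curve is $\varepsilon\kappa+O(\eta\varepsilon)$. Since $\max_\Omega\|\kappa\|_\infty<1$, the input bound holds for small $\eta$. For $z\in\Omega_\varepsilon$, the exact flow satisfies $H\le E-\varepsilon$, so the whole curve stays in $\Omega$.

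The map $\Gamma(z)=\hat x(h;z)$ is within $O(h)$ of the identity in $C^1$. Two points of $\Omega$ with the same image are therefore $O(h)$ apart, and the mean value inequality shows that they coincide. By (10), Lemma 1 applies to $\Gamma$.

*Random start.* Draw $\zeta$ uniformly from $[-\eta\varepsilon h^\gamma,\eta\varepsilon h^\gamma]^n$. Add to the first curve the Hermite polynomial of degree $2\gamma-1$ with state $0$ at time $0$ and state $\zeta$ at time $h$. Its derivatives up to order $\gamma$ are $O(\eta\varepsilon)$, so the curve remains admissible. Its endpoint has density at most $C\varepsilon^{-D}$ for a constant $D$. This replaces Lemma 2.

*Damping.* Use Taylor polynomials for the feedback $-\varepsilon L_gH$. As a function of the initial state $z$ of a piece, the input error $e$ vanishes on $\mathcal N$ and has derivative $O(\eta\varepsilon)$, as in (10). Hence $\|e\|_\infty\le C\eta\varepsilon\operatorname{dist}(z,\mathcal N)$. The distance to $\mathcal N$ changes by a factor $1+O(h)$ along the piece, so Lemma 3(ii) applies.

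*Connections.* Let two states lie within $\rho$ of $z\in\mathcal N$. Their Hermite interpolant on $[0,1]$ stays within $O(\rho)$ of $z$ and has $q^{(\gamma)}=O(\rho)$. Since $\bar f(z)=\bar d(z)=0$, its input is $O(\rho)$. This gives Lemma 3(i) with a single Bézier curve.

The backward part of the plan uses the same constructions on $[-h,0]$. The proof of Theorem 2 now produces $O(h^{-1}\varepsilon^{-1}\log(1/\varepsilon))$ curves, each at constant cost. ∎

*Remark 2.* In a chaotic system, the chain of curves need not stay near any one trajectory of $Z$. This does no harm, because the volume argument is applied to $\Gamma$ itself.

## VI. Lower Bounds

### A. Sampled Graphs

Consider a graph whose vertices are $x$, $y$ and $N$ independent samples from the normalized volume on $\Omega$. Suppose that each edge represents an admissible trajectory of a fixed duration $T$. This includes the graph of [1], with $T$ twice the duration of one curve.

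**Proposition 1.** *Let Assumption 1 hold, let $|\nu|\le\varepsilon$, and fix $x,y\in\Omega$ with $H(x)\ne H(y)$. There is $c>0$, depending also on $x$ and $y$, such that for small $\varepsilon$:*

*(i) every admissible trajectory from $x$ to $y$ has duration at least $c/\varepsilon$;*

*(ii) if $N\le c\varepsilon^{-n}$, the graph contains a path from $x$ to $y$ with probability at most $2^{-c/\varepsilon}$.*

*Proof.* Part (i) follows from $|\dot H|\le C\varepsilon$. It implies that a simple path from $x$ to $y$ begins with $\ell=\lceil c/\varepsilon\rceil$ distinct samples, after reducing $c$. By Gronwall's inequality, the head of an edge lies in a ball of radius $C\varepsilon$ determined by its tail. The expected number of such initial sequences is therefore at most $(CN\varepsilon^n)^\ell\le2^{-\ell}$. ∎

For a seven-joint arm, the graph thus needs order $\varepsilon^{-14}$ vertices. Under Assumptions 1 and 4, Theorem 3 needs $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ operations with cubic curves.

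### B. A Sharp Threshold for Volume Contraction

We now ask how far from conservative the drift may be. Fix integers $n\ge3$ and $r\ge2$, and consider

$$\dot x=F(x)+u,\qquad \|u\|_\infty\le\varepsilon,\qquad x\in\mathbb T^n=\mathbb R^n/\mathbb Z^n.$$

Let $\mathcal G$ be an open Euclidean ball of radius less than $1/2$. For $\beta\ge0$, define the class of drifts

$$\mathcal F_\beta=\{F:\ \|F\|_{C^r}\le1,\ \operatorname{div}F\ge-\beta\varepsilon\}.$$

The planner knows $\mathcal G$, $\beta$, $\varepsilon$ and the initial state. It learns about $F$ only by querying its value and derivatives at chosen points, and it must output an admissible state trajectory that reaches $\mathcal G$.

The threshold is the Cheeger constant

$$\beta_*=\inf_S\frac1{|S|}\int_{\partial S}\|\mathbf n\|_1 .$$

Here $S$ ranges over nonempty open sets with smooth boundary and $\overline S\cap\overline{\mathcal G}=\emptyset$, and $\mathbf n$ is the outward unit normal. Theorem 1 with $f=0$ and the divergence theorem show that $\beta_*>0$.

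**Theorem 4.** *Fix $\beta\ge0$ and let $\varepsilon$ be sufficiently small.*

*(a) If $\beta<\beta_*$, a planner making $O(\varepsilon^{-1-1/(r-1)}\log(1/\varepsilon))$ queries succeeds with probability at least $1/2$, for every $F\in\mathcal F_\beta$ and every initial state.*

*(b) If $\beta>\beta_*$, there are an initial state $x$ and a constant $C$, independent of $\varepsilon$, with the following property. Suppose that a randomized planner succeeds with probability at least $1/2$ on every $F\in\mathcal F_\beta$ for which $\mathcal G$ is reachable from $x$ within time $C/\varepsilon$. Then it makes $\Omega(\varepsilon^{-(n-1)/r})$ queries in the worst case.*

*Proof of (a).* Choose $\beta<\beta'<\beta_*$. We claim that some smooth $\kappa$ with $\|\kappa\|_\infty\le1$ satisfies $\operatorname{div}\kappa>\beta'$ outside $\mathcal G$.

If not, convex separation gives a probability measure $\sigma$ on $\mathbb T^n\setminus\mathcal G$ with $\int\operatorname{div}\kappa\,d\sigma\le\beta'$ for all smooth $\kappa$ with $\|\kappa\|_\infty\le1$. Mollification preserves this class of fields. A mollification $v$ of $\sigma$ at scale $\delta$ therefore satisfies $\int v=1$ and $\int\|\nabla v\|_1\le\beta'$.

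Move the support of $v$ off $\overline{\mathcal G}$ by a radial diffeomorphism within $O(\delta)$ of the identity in $C^1$. The resulting function $\tilde v\ge0$ satisfies $\int\|\nabla\tilde v\|_1\le(\beta'+O(\delta))\int\tilde v$. On the other hand, the coarea formula and Sard's theorem give

$$\int\|\nabla\tilde v\|_1=\int_0^\infty\!\int_{\partial\{\tilde v>t\}}\|\mathbf n\|_1\,dt\ \ge\ \beta_*\int\tilde v.$$

For small $\delta$ this is a contradiction, which proves the claim.

After a slight scaling, $\|\kappa\|_\infty<1$ and $\operatorname{div}\kappa\ge\beta+\alpha$ outside a smaller concentric ball $\mathcal G_0$, for some $\alpha>0$. Every $F\in\mathcal F_\beta$ then satisfies $\operatorname{div}(F+\varepsilon\kappa)\ge\alpha\varepsilon$ outside $\mathcal G_0$. This is the lower bound in (6) with $w=0$, and there is no boundary to consider.

Run one trial of the planner in Theorem 3, with $\gamma=1$ and $p=r-1$. The estimates (10) use only the $C^r$ norm of $F+\varepsilon\kappa$, so all constants are uniform over $\mathcal F_\beta$. Each curve needs one query. ∎

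*Proof of (b).* We build a trap and then hide a thin corridor that leads out of it.

*The trap.* Choose a set $S$ whose ratio in the definition of $\beta_*$ is less than $\beta$. Passing to a component, assume that $S$ is connected. Choose a smooth function $\omega>\|\mathbf n\|_1$ on $\partial S$ such that $\beta'=|S|^{-1}\int_{\partial S}\omega<\beta$. The Neumann problem

$$\Delta\varphi=-\beta'\ \text{ in }S,\qquad \partial_{\mathbf n}\varphi=-\omega\ \text{ on }\partial S$$

is compatible, so it has a solution that is smooth up to the boundary. Extend $X_0=\nabla\varphi$ smoothly across $\partial S$.

Let $s$ be the distance to $S$. On a thin outer collar, $\operatorname{div}X_0>-\beta$ and $X_0\cdot\nabla s<0$. Put $X=\chi(s)X_0$, where $\chi$ is a nonincreasing cutoff that equals one near zero and vanishes before the outer edge of the collar. Then

$$\operatorname{div}X=\chi\operatorname{div}X_0+\chi'\,X_0\cdot\nabla s\ge-\beta.$$

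Fix $x\in S$. By subtracting a divergence-free field compactly supported in $S$, arrange that $X(x)=0$. Then $\|X\|_\infty\le1/2$ on a ball $\mathcal B$ around $x$.

For $F_0=\varepsilon X$, every allowed velocity satisfies $(F_0+u)\cdot\mathbf n<0$ on $\partial S$. Hence no admissible trajectory of $F_0$ leads from $x$ to $\mathcal G$.

*The corridors.* Take a shortest segment from $x$ to the center of $\mathcal G$. Its nearby parallel translates run from $\mathcal B$ to $\mathcal G$. For small $\rho$, we can choose $M\ge c\rho^{-(n-1)}$ of them that lie on the axes of disjoint, slightly longer cylinders of radius $\rho$.

In one cylinder, use orthonormal coordinates $(t,y_2,\dots,y_n)$ with axis $y=0$. Set $y_1=0$ and $\partial_1=\partial_t$. Let $\psi$ be a bump function in the unit ball that equals one near the origin, and define

$$A_{ij}=\psi(y/\rho)\big(a_i(t)y_j-a_j(t)y_i\big),\qquad Y_i=\sum_j\partial_jA_{ij}.$$

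Since $A$ is antisymmetric, $\operatorname{div}Y=0$. On the axis, $Y_1=(n-1)a_1$ and $Y_i=(n-2)a_i$ for $i\ge2$. As $n\ge3$, we can choose compactly supported $a_i$ so that $Y=-X$ along the segment. The field $Y$ is supported in the cylinder, and $\|Y\|_{C^r}\le C\rho^{-r}$.

Write $Y^{(k)}$ for the field of cylinder $k$, and take $\rho$ to be a large constant times $\varepsilon^{1/r}$. The drifts $F_k=\varepsilon(X+Y^{(k)})$, for $1\le k\le M$, belong to $\mathcal F_\beta$. For each, the goal is reachable in time $C/\varepsilon$: move inside $\mathcal B$ to segment $k$, and then follow that segment, on which the drift is zero.

*Counting queries.* Suppose that the planner makes at most $Q$ queries on these instances. Fix its random choices and run it on $F_0$ for at most $Q$ queries. It visits at most $Q$ cylinders. For every other $k$, it receives the same answers on $F_k$, so its outputs on these instances coincide.

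A curve from $x$ to $\mathcal G$ must satisfy $\|\dot x-F_0(x)\|_\infty>\varepsilon$ on a set of times of positive measure. If it is admissible for $F_k$, it lies in cylinder $k$ at almost all of these times. It is therefore admissible for at most one $k$.

The success probability, averaged over $k$, is thus at most $(Q+1)/M$. It follows that $Q\ge M/2-1=\Omega(\varepsilon^{-(n-1)/r})$. ∎

## VII. Conclusion

A tight input bound forces long plans, but under Assumptions 1–3 it does not force a fine covering of the state space. One certificate, independent of $\varepsilon$, reduces reaching a fixed goal to $O(\varepsilon^{-1}\log(1/\varepsilon))$ local queries. A controllable energy minimum extends this to exact endpoints. For first-order models on the torus, the same method works up to the rate of volume contraction beyond which every planner pays for the dimension.

Several limits remain. The constants and the size of the offline linear program may grow quickly with $n$, and we have not bounded them. The state constraint is an energy region, so obstacles that cut across free motions are not covered. The operation counts assume exact arithmetic. We also do not know whether exact endpoints can be reached with a dimension-free exponent when there is no rest set, as in Example 3.
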